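# Chance-constrained games with dependent elliptical rows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $n$-player games in which each player faces a joint linear chance constraint with dependent rows. The random matrix is jointly elliptical. It loads with arbitrary coefficients on independent normal vectors whose covariances have nonnegative entries, and one random scale multiplies all of them. We ask for which elliptical families a single confidence level, valid for all sizes and data, makes the feasible sets convex in logarithmic variables. Such a level yields a Nash equilibrium whenever the payoffs are concave in these variables. For centered matrices, we prove that it exists if and only if the scale has an atom at its upper endpoint, or has a density $g$ near that endpoint with $s^2g(s)$ non-increasing. Only the borderline case of constant $s^2g(s)$ is excluded. For the $t$ family, the condition reads $\nu>1$, and the level $0.95$ suffices for $\nu\ge1.8$. Cauchy games can have no equilibrium at levels arbitrarily close to one. Under a stronger tail condition, the existence results extend to nonnegative means that use a limited fraction of the right-hand side. They also extend to finite mixtures whose weights are large enough relative to the risk.

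**Keywords** Chance-constrained game · Elliptical distributions · Dependent rows · Nash equilibrium · (B)-inequality

## 1 Introduction

The classical existence theorems for Nash equilibria need convex strategy sets [7]. When a player's constraints are random, it is natural to require that they hold with a prescribed probability, and this can destroy convexity. Chance-constrained games (CCGs) with random payoffs were studied in [19], and games with joint chance constraints and independent normal rows in [16].

Peng, Yadav, Lisser and Singh [17] treated independent rows drawn from a list of elliptical distributions, or from finite mixtures of them. Assuming nonnegative location and scale parameters, they obtained convex feasible sets after a logarithmic transformation, at confidence levels that do not grow with the size of the game. They asked whether their theorem extends to the entire elliptical family.

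Independence of the rows is essential in [10, 16, 17], because it turns the joint probability into a product. It rules out common risk factors and common heavy-tailed shocks. Rows coupled by certain copulas are considered in [22]. For jointly elliptical vectors, convexity at high confidence levels is established in [13, 21], with thresholds that depend on the dimension of the random vector.

Without independence, the logarithmic transformation leads to a geometric question. How does the probability of a convex set vary when the coordinates are rescaled by $e^{\tau_1},\dots,e^{\tau_d}$? For the normal distribution and a *symmetric* set, it is log-concave in $\tau$. This is the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [5]. Under symmetry, there are versions for other measures [6, 8], a combination with Prékopa's theorem [4], and stability estimates [11, 18]. The theorem fails without symmetry [15]. For the normal distribution, it can be recovered under an additional condition on the set [14], or by taking all translates into account [1]. None of these results covers one-sided constraints with heavy-tailed coefficients.

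In this paper, we take up the question of [17] for a factor model with dependent rows, keeping its sign conditions. Our main results are as follows.

1. For centered matrices, and outside one borderline class, we characterize the elliptical families that admit a confidence level independent of all sizes and data (Theorem 2). The same condition governs convexity in logarithmic variables and existence of equilibria.
2. We give explicit levels (Theorem 1). For centered matrices, $0.95$ suffices for the $t$ distribution with $\nu\ge1.8$, and $0.99$ for the Laplace distribution. Nonnegative means are allowed if they use a limited fraction of the right-hand side, at the price of a higher level.
3. The Cauchy distribution, which is on the list in [17], admits no such level once the rows are dependent.

These results do not follow from the normal case by conditioning on the scale. Given a large scale, the constraint may hold with small probability, and concavity is then lost. We instead integrate the scale out first, and prove a second-order inequality for the resulting non-symmetric function. The proof combines the $L^2$ method of [4, 5] with Caffarelli's contraction theorem [3] and Talagrand's entropy computation [20].

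Section 2 describes the game, and Section 3 gives the explicit levels. Section 4 contains the characterization. Finite mixtures are treated in Section 5, and an investment game in Section 6. Section 7 concludes, and the longer proofs are in the appendices.

## 2 The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ in a compact set $X^i\subset\mathbb R^{l_i}_{++}$ and receives $u_i(x^i,x^{-i})$, which may be an expected payoff. Her feasible set is
$$\mathcal X^i_{\alpha_i}=\{x^i\in X^i\mid \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\},$$
and we assume that it is nonempty. A Nash equilibrium is a feasible profile at which no player gains by a feasible deviation. Exponentials and logarithms of vectors are taken componentwise.

**Assumption 1** For each $i\in I$, the set $Y^i=\log X^i$ is convex, $u_i$ is continuous, and $u_i(e^{y^i},x^{-i})$ is concave in $y^i\in Y^i$.

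The concavity holds when $u_i$ is concave and non-increasing in $x^i$, as in [17].

We drop the index $i$ when discussing one player. The $K\times l$ random matrix has the form
$$A=\bar A+S\,LZ. \tag{1}$$
Here $\bar A$ is deterministic, and $L$ is an arbitrary deterministic $K\times d$ matrix. The $d$ rows of $Z$ are independent, with $Z_j\sim\mathcal N(0,\Sigma_j)$ and $\Sigma_j\ne0$. The random scale $S>0$ is independent of $Z$.

The entries of $A$ are jointly elliptical, with characteristic generator $\mathbb E e^{-tS^2/2}$. By Schoenberg's theorem, every generator that is valid in all dimensions and puts no atom at the center has this form [9]. The normal, $t$ and Laplace families correspond to $S=1$, $S=\sqrt\nu/\chi_\nu$ and exponential $S^2$, respectively. Taking all $\Sigma_j$ equal gives a matrix elliptical distribution with an arbitrary row scale matrix $LL^T$.

**Assumption 2** The entries of $\bar A$ and of each $\Sigma_j$ are nonnegative, $b>0$, and for some $q\ge1$,
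$$\bar Ax\le(1-1/q)\,b\quad\text{for all }x\in X. \tag{2}$$

The case $q=1$ is the centered case $\bar A=0$.

*Remark 1* A bound on the ratio of location to scale can replace (2). Suppose that $\bar A_kx\le\rho\,(\sum_jL_{kj}^2\,x^T\Sigma_jx)^{1/2}$ for all rows $k$ and all $x\in X$. Let $\Psi$ be the standard one-dimensional distribution function of the family, and let $1/2<\alpha<1$. Every feasible $x$ satisfies each individual chance constraint, and hence satisfies (2) with $q=1+\rho/\Psi^{-1}(\alpha)$. These inequalities can be added to $X$ without changing the game.

## 3 Existence of Nash equilibrium under elliptical distribution

Throughout, $z$ is a standard normal vector in $\mathbb R^d$, $\Phi$ is the standard normal distribution function, and $\circ$ is the componentwise product.

**Definition 1** A function $F(y,\tau)$ on $\mathbb R^l\times\mathbb R^d$ is *concave above* $\bar\alpha$ if both of the following hold:

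1. The set $\{F\ge\bar\alpha\}$ is convex, and $F$ is concave on it.
2. If $F(y,\tau)\ge\bar\alpha$ and $\tau'\le\tau$, then $F(y,\tau')\ge F(y,\tau)$.

We first reformulate the constraint. Put $\beta_k(y)=b_k-\bar A_ke^y$ and $\mathcal D=\{y\mid\bar Ae^y\le(1-1/q)b\}$. Define
$$H(y,\zeta)=\max_{k}\Big(\frac{(L_k\zeta)_+}{\beta_k(y)}\Big)^q\quad\text{for }y\in\mathcal D,\ \zeta\in\mathbb R^d, \tag{3}$$
and $H=+\infty$ for $y\notin\mathcal D$. With $T=S^{-q}$ independent of $z$, let
$$F(y,\tau)=\mathbb P\{H(y,e^\tau\circ z)\le T\}. \tag{4}$$

**Lemma 1** *Under Assumption 2, $H$ is convex and lower semicontinuous. If $F$ is concave above $\bar\alpha$, then $f(y)=\mathbb P\{Ae^y\le b\}$ satisfies*
$$f((1-t)y_0+ty_1)\ge(1-t)f(y_0)+tf(y_1),\qquad 0\le t\le1, \tag{5}$$
*for all $y_0,y_1\in Y$ with $f(y_0),f(y_1)\ge\bar\alpha$.*

*Proof* The first claim is clear for $q=1$. Let $q>1$ and $q'=q/(q-1)$. Along a segment in the closed convex set $\mathcal D$, the function $m=\bar A_ke^y$ satisfies $m'^2\le mm''$. Hence
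$$(\beta_k^{q'})''=q'\beta_k^{q'-2}\big((q'-1)m'^2-\beta_km''\big)\le q'\beta_k^{q'-2}m''(q'm-b_k)\le0.$$
The function $(a,c)\mapsto a_+^q/c^{q-1}$ is convex and non-increasing in $c>0$. Substituting $a=L_k\zeta$ and $c=\beta_k^{q'}$ proves the claim.

Next, $f(y)=F(y,\tau(y))$, where $\tau_j(y)=\frac12\log\big((e^y)^T\Sigma_je^y\big)$. Each $\tau_j$ is convex because $\Sigma_j$ has nonnegative entries. The two parts of Definition 1 now give (5). $\square$

Call a function *regular* if it is smooth and, together with all its derivatives, grows at most polynomially in $\zeta\in\mathbb R^d$, locally uniformly in its other variables. We write $D$ for the gradient in all variables and $\nabla$ for the gradient in $\zeta$. The next lemma is our main tool.

**Lemma 2** *Let $C\ge9/4$, let $B$ be a diagonal matrix, and let $W(t,\zeta)\ge0$ be regular and convex, with*
$$DW\,DW^T\preceq C\,W\,D^2W. \tag{6}$$
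*Put $G(t)=\mathbb E\,e^{-W(t,e^{tB}z)}$, and suppose that $G(0)\ge e^{-0.12/C}$.*

*(i) If $B\succeq0$ and $W$ does not depend on $t$, then $G'(0)\le0$.*

*(ii) Let $\eta=(\eta_0,\eta_1):\mathbb R^d\to\mathbb R\times\mathbb R^d$ be measurable, with $\|\eta_1\|\le1$ and $\eta\eta^T\preceq D^2W(0,\cdot)$. Then*
$$-G''(0)\ge\frac1{120}\,\mathbb E\Big[e^{-W(0,z)}\big((\eta_0+\eta_1^TBz)^2+\|B\eta_1\|^2\big)\Big].$$
*In particular, $G''(0)\le0$.*

*Proof* See Appendix A. $\square$

For $W>0$, condition (6) says that $W^{1-1/C}$ is convex. Conditions of this type were studied for the heat flow by Ishige, Salani and Takatsu [12].

**Lemma 3** *Let $C\ge9/4$, and let $W:\mathbb R^l\times\mathbb R^d\to[0,\infty]$ be such that $W^{1-1/C}$ is convex and lower semicontinuous. Then $G(y,\tau)=\mathbb E\,e^{-W(y,e^\tau\circ z)}$ is concave above $\alpha_C=1-9/(80C)$.*

*Proof* Put $p_0=e^{-0.12/C}$, so that $p_0<\alpha_C$. Suppose first that $W$ is regular and positive. Lemma 2 applies at any $(y,\tau)$ with $G\ge p_0$ and in any direction $(\dot y,\dot\tau)$. For this, use the function $W(y+t\dot y,e^\tau\circ\zeta)$ and $B=\operatorname{diag}(\dot\tau)$. By part (i), starting from a point where $G>p_0$, lowering $\tau$ cannot decrease $G$.

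Let $(y_t,\tau_t)$, $0\le t\le1$, be a segment with $G\ge p_1>p_0$ at both ends. For $s\ge0$, put
$$G_s(t)=G(y_t,\tau_t-s\mathbf 1),\qquad m(s)=\min_tG_s(t).$$
Then $G_s(0),G_s(1)\ge p_1$. As $s\to\infty$, $G_s$ converges uniformly to the log-concave function $e^{-W(y_t,0)}$. Therefore $m(s)>p_0$ for large $s$.

Whenever $m(s)\ge p_0$, part (ii) makes $G_s$ concave, and so $m(s)\ge p_1$. The continuous function $m$ thus omits the interval $[p_0,p_1)$. It follows that $m(0)\ge p_1$, and that $G_0$ is concave.

In general, write $W^{1-1/C}=\sup_j\ell_j$ with countably many affine functions $\ell_j$. The functions
$$W_N=\Big(\frac1N\log\Big(2+\sum_{j\le N}e^{N\ell_j}\Big)\Big)^{C/(C-1)}$$
are regular and positive, satisfy the hypothesis, and converge pointwise to $W$. Since $\alpha_C>p_0$, the required inequalities pass to the limit. $\square$

We now bring in the random scale.

**Lemma 4** *Let $r_*\in(0,\infty]$ satisfy $p_*=\mathbb P\{T\le r_*\}>0$, and put*
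$$w(r)=-\log\mathbb P\{T\ge r\mid T\le r_*\}.$$
*Suppose that $w^{1-1/C}$ is convex for some $C\ge9/4$. Then, for every convex lower semicontinuous $H\ge0$, the function (4) is concave above $1-9p_*/(80C)$.*

*Proof* Let $\Pi$ be the distribution function of $T$, and abbreviate $H(y,e^\tau\circ z)$ to $H$. Then
$$F=p_*F_*+\int_{(r_*,\infty)}F_r\,d\Pi(r),\qquad F_*=\mathbb E\,e^{-w(H)},\quad F_r=\mathbb P\{H\le r\}.$$
The function $w$ is non-decreasing and left-continuous, so Lemma 3 applies to $F_*$. It also applies to $F_r$, with $W=0$ on $\{H\le r\}$ and $W=\infty$ elsewhere.

We have $1-F\ge p_*(1-F_*)$, and $F_r\ge F_*$ for $r>r_*$. Hence $F\ge1-9p_*/(80C)$ forces $F_*$ and all the $F_r$ to be at least $\alpha_C$. It remains to integrate the inequalities given by Lemma 3. $\square$

Table 1: Confidence levels valid for all $K$, $l$, $d$ and all data satisfying Assumption 2.

| Distribution | Range of $q$ | $\bar\alpha$ | Value at $q=1$ |
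|---|---|---|---|
| normal | $q\ge1$ | $0.95$ | $0.95$ |
| $t$, $\nu\ge2$ | $q<2$ | $1-\dfrac{2-q}{20}$ | $0.95$ |
| $t$, $\frac95\le\nu\le2$ | $q<\nu$ | $1-\dfrac{\nu-q}{20(\nu-1)}$ | $0.95$ |
| $t$, $1<\nu\le\frac95$ | $q<\nu$ | $1-\dfrac{9(\nu-q)}{80\nu}$ | $1-\dfrac{9(\nu-1)}{80\nu}$ |
| Laplace | $q\le4$ | $1-\dfrac{e^{-1-q/2}}{20}$ | $0.9888\ldots$ |

The Pearson type VII distribution with univariate exponent $N$ is a rescaled $t$ distribution with $\nu=2N-1$.

**Lemma 5** *For each line of Table 1, the hypothesis of Lemma 4 holds with $1-9p_*/(80C)=\bar\alpha$.*

*Proof* See Appendix B. $\square$

**Theorem 1** *Consider an $n$-player CCG in which*

1. *Assumption 1 holds,*
2. *each $A^i$ has the form (1) and satisfies Assumption 2,*
3. *the distribution and the parameter $q$ of player $i$ appear in Table 1, with level $\bar\alpha_i$.*

*If $\alpha_i\ge\bar\alpha_i$ for all $i\in I$, then each set $\log\mathcal X^i_{\alpha_i}$ is convex, and the CCG has a Nash equilibrium.*

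*Proof* Convexity follows from Lemmas 1, 4 and 5. The feasible sets are compact because $x\mapsto\mathbb P\{Ax\le b\}$ is upper semicontinuous. In logarithmic variables, the strategy sets are therefore nonempty, compact and convex. The payoffs are continuous and concave in the player's own variable. Such a game has an equilibrium [7]. $\square$

The same lemmas give a (B)-inequality for heavy tails that needs no symmetry.

**Corollary 1** *Let $\xi$ have the standard $t$ distribution on $\mathbb R^d$ with $\nu\ge9/5$, and let $\mathcal K$ be any closed convex set. Then the set of $\tau$ with $\mathbb P\{e^\tau\circ\xi\in\mathcal K\}\ge0.95$ is convex, and this probability is concave on it.*

*Proof* If $0$ is not an interior point of $\mathcal K$, the probability is at most $1/2$. Otherwise, apply Lemmas 4 and 5 with $q=1$, taking for $H$ the gauge of $\mathcal K$. $\square$

## 4 Existence of Nash equilibrium for the entire elliptical family

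Let $s^*\in(0,\infty]$ be the upper endpoint of the support of $S$. The next lemma uses the remainder term in Lemma 2(ii) to weaken the hypothesis of Lemma 4.

**Lemma 6** *Let $q\ge1$. Suppose that one of the following holds:*

- *$S$ has an atom at $s^*$.*
- *On some interval $(s_0,s^*)$ with $s_0>0$, $S$ has a density $g$ such that $s^{1+q}g(s)$ is non-increasing and not constant.*

*Then there is $\bar\alpha<1$, depending only on $q$ and the law of $S$, such that the function defined by (3) and (4) is concave above $\bar\alpha$ whenever Assumption 2 holds.*

*Proof* See Appendix C. $\square$

The converse needs only two common factors and one specific factor for each row.

**Lemma 7** *Suppose that $S$ has no atom at $s^*$, and that there is no interval $(s_0,s^*)$ on which it has a density $g$ with $s^2g(s)$ non-increasing. Then, for every $\varepsilon>0$, there is a two-player CCG without a Nash equilibrium that satisfies Assumptions 1 and 2, with $\bar A^i=0$ and $\alpha_1=\alpha_2>1-\varepsilon$.*

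*Proof* Let $\Pi$ be the distribution function of $1/S$, and let $r_0=1/s^*$. The hypothesis says that $\Pi(r_0)=0$ and that $\Pi$ is not convex on any interval $(r_0,r)$. Fix $r>r_0$ with $\Pi(r)<\varepsilon$, and put
$$\Theta(c,\sigma)=\mathbb P\{1/S<c+\sigma z_1\},\qquad\sigma>0.$$
This function is smooth and non-decreasing in $c$, and $\partial_\sigma\Theta=\sigma\,\partial_c^2\Theta$.

For small $\sigma$, we have $\Theta(r,\sigma)<\varepsilon$. If $\Theta(\cdot,\sigma)$ were convex on $(r_0,r)$ for all small $\sigma$, letting $\sigma\to0$ would make $\Pi$ convex there. Hence there are $c>0$ and $0<\sigma_0<\sigma_1$ such that $\Theta(c,\cdot)$ is strictly decreasing and smaller than $\varepsilon$ on $[\sigma_0,\sigma_1]$.

Give player 1 three variables and the constraints
$$S\Big(x_1z_1+x_2z_2+\frac{x_3z_{k+2}}{\sqrt{2\log K}}\Big)\le1,\qquad k=1,\dots,K.$$
They have the form (1). Put $a=\sigma_0/\sqrt2$, choose $\delta>0$ with $a^2+(a+\delta)^2\le\sigma_1^2$, and let
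$$X^1=\{x\mid x_1,x_2\ge a,\ x_1+x_2\le2a+\delta,\ x_3=c\}.$$
As $K\to\infty$, $\max_kz_{k+2}/\sqrt{2\log K}$ tends to $1$ in probability. The violation probability therefore tends to $\Theta\big(c,(x_1^2+x_2^2)^{1/2}\big)$, uniformly on $X^1$.

At points of $X^1$ with $x_1=x_2$,
$$x_1^2+x_2^2\le2(a+\delta/2)^2<a^2+(a+\delta)^2.$$
We can thus choose $K$ and $\alpha_1>1-\varepsilon$ so that $(a,a+\delta,c)$ is feasible, while no point with $x_1=x_2$ is. The feasible set is invariant under exchanging $x_1$ and $x_2$.

Player 2 has $L=0$, and chooses $v\in X^2=\{v>0\mid v_1v_2\ge1,\ v_1,v_2\le2\}$. The payoffs are
$$u_1=-v_1x_1-v_2x_2,\qquad u_2=-v_1x_2-v_2x_1.$$
Assumption 1 holds. Suppose that $(x,v)$ is an equilibrium. By symmetry, we may assume $x_1>x_2$. Player 1 can exchange these two coordinates, so $v_1\le v_2$. Consequently,
$$-u_2\ge\tfrac12(v_1+v_2)(x_1+x_2)\ge x_1+x_2.$$
But for $\theta>1$ close to $1$, the strategy $(\theta,1/\theta)$ gives $-u_2=\theta x_2+x_1/\theta<x_1+x_2$. This is a contradiction. $\square$

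Call $S$ *borderline* if it has no atom at $s^*$ and has a density proportional to $s^{-2}$ on some interval $(s_0,s^*)$.

**Theorem 2** *Fix a law of $S$ that is not borderline. Consider the CCGs of all sizes that satisfy Assumptions 1 and 2, and whose matrices have the form (1) with this law and $\bar A^i=0$. The following are equivalent.*

1. *Either $S$ has an atom at $s^*$, or it has a density $g$ on some interval $(s_0,s^*)$ with $s^2g(s)$ non-increasing.*
2. *There is $\bar\alpha<1$ such that, in all these games, $\log\mathcal X^i_{\alpha_i}$ is convex whenever $\alpha_i\ge\bar\alpha$.*
3. *There is $\bar\alpha<1$ such that all these games with $\min_i\alpha_i\ge\bar\alpha$ have a Nash equilibrium.*

*Moreover, if the hypothesis of Lemma 6 holds for some $q>1$, then statements 2 and 3 hold for all means satisfying Assumption 2 with that $q$.*

*Proof* Lemmas 1 and 6 show that 1 implies 2, and they also give the convexity in the final assertion. As in Theorem 1, convexity implies the existence of an equilibrium. Lemma 7 shows that 3 implies 1. $\square$

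*Example 1* For the $t$ distribution, $s^{1+q}g(s)$ is proportional to $s^{q-\nu}e^{-\nu/(2s^2)}$. A level independent of the size therefore exists for every $q\in[1,\nu)$. If $\nu\le1$, then $s^2g(s)$ is strictly increasing, and no such level exists even for centered matrices. This includes the Cauchy distribution.

## 5 Existence of Nash equilibrium under a finite mixture of elliptical distributions

We now divide the rows of $A^i$ into independent blocks. The law of block $h$ is a finite mixture, with weights $w^i_{h,m}>0$, of laws of the form (1). The components may differ in $\bar A$, $L$, $\Sigma_j$, $q$ and the law of $S$. Blocks consisting of one row give the dependence structure of [17], and the weight argument below comes from that paper.

**Theorem 3** *Consider an $n$-player CCG in which*

1. *Assumption 1 holds,*
2. *every component satisfies Assumption 2 and has a level $\bar\alpha^i_{h,m}$ given by Table 1 or Lemma 6,*
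3. *$w^i_{h,m}\ge(1-\alpha_i)/(1-\bar\alpha^i_{h,m})$ for all $i$, $h$ and $m$.*

*Then each set $\log\mathcal X^i_{\alpha_i}$ is convex, and the CCG has a Nash equilibrium.*

*Proof* For one player, the probability in logarithmic variables is $f=\prod_hf_h$, where $f_h=\sum_mw_{h,m}f_{h,m}$. At a feasible point we have $f_h\ge\alpha$, and so
$$f_{h,m}\ge1-(1-\alpha)/w_{h,m}\ge\bar\alpha_{h,m}.$$
Thus (5) holds between any two feasible points for each $f_{h,m}$, and hence for each $f_h$. The inequality between arithmetic and geometric means gives
$$f((1-t)y_0+ty_1)\ge f(y_0)^{1-t}f(y_1)^t\ge\alpha.$$
We conclude as in Theorem 1. $\square$

## 6 Competition in financial market

We adapt the investment game of [17]. Two firms invest in disjoint portfolios $j=1,\dots,d$. Firm $i$ holds the vector $x^i_j$ in portfolio $j$, subject to a budget and to a minimum amount $\varepsilon_i>0$ in each asset. With quadratic transaction costs, its payoff is
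$$u_i=\sum_j\Big((m^i_j)^Tx^i_j-c^i_j\,(x^i_j)^T(x^1_j+x^2_j)\Big),\qquad c^i_j>0.$$
Assumption 1 holds if every entry of the mean return vector $m^i_j$ is at most $4c^i_j\varepsilon_i$.

Let the returns be $m^i_j+SZ^i_j$, where $S=\sqrt\nu/\chi_\nu$ is a market-wide volatility. The $Z^i_j$ are centered normal vectors, independent across portfolios and of $S$, whose covariances have nonnegative entries. The unexpected loss of portfolio $j$ is $\ell^i_j=-S(Z^i_j)^Tx^i_j$.

Firm $i$ imposes positive limits on any number of linear combinations of these losses, such as the totals of each desk, each division and the whole firm:
$$\mathbb P\Big\{\sum_jL^i_{kj}\ell^i_j\le b^i_k,\ k=1,\dots,K_i\Big\}\ge\alpha_i.$$
These constraints are dependent both through $S$ and through their overlaps. Suppose that both firms have a feasible strategy and that $\nu\ge1.8$. Then Theorem 1 gives an equilibrium for all $\alpha_1,\alpha_2\ge0.95$, whatever the numbers of assets, portfolios and limits.

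## 7 Conclusion

For the centered factor model, and outside the borderline class, we have determined which elliptical families guarantee a Nash equilibrium at a confidence level independent of the size of the game. The answer depends only on the upper tail of the scale. For the $t$ family, the critical value is $\nu=1$.

Three questions remain open. We do not classify the borderline laws. We do not know whether the restriction (2) on the means can be removed for unbounded scales. We also do not determine the optimal values of the levels in Table 1.

## Appendix A Proof of Lemma 2

All functions are evaluated at $t=0$. Put $p=G(0)$, and let $\mu$ be the probability measure with density $e^{-W}/p$ with respect to the standard normal law $\gamma$. Variances and covariances refer to $\mu$. For a symmetric matrix $N$, we write $N[a]=a^TNa$.

For a function or vector field $V$, put
$$|V|_\mu^2=\mathbb E_\mu\big(\|V\|^2+\|\nabla V\|^2\big),$$
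with the Frobenius norm for matrices. Let $\mathcal H$ be the completion of $C_c^\infty$ in this norm. It contains the regular functions. We use three published facts.

* **(F1)** Let $\mathcal Lu=\Delta u-(z+\nabla W)^T\nabla u$. The functions $\mathcal Lu$, $u\in C_c^\infty$, are dense in the mean-zero subspace of $L^2(\mu)$. Moreover, $\mathbb E_\mu(\mathcal Lu)^2=|\nabla u|_\mu^2+\mathbb E_\mu\nabla^2W[\nabla u]$. See [5].
* **(F2)** $\operatorname{Var}\varphi\le\mathbb E_\mu\|\nabla\varphi\|^2$ for $\varphi\in\mathcal H$. See [2].
* **(F3)** There is a 1-Lipschitz map $Q$, the gradient of a convex function, that sends $\gamma$ to $\mu$. See [3].

For a regular function $f$, choose $u_N$ with $-\mathcal Lu_N\to f-\mathbb E_\mu f$ in $L^2(\mu)$. By (F1), the gradients $\nabla u_N$ converge to a field $V\in\mathcal H$, which we call the *field of $f$*. It satisfies
$$\operatorname{Cov}(f,\varphi)=\mathbb E_\mu V^T\nabla\varphi\qquad(\varphi\in\mathcal H), \tag{7}$$
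and $\operatorname{Var}f=|V|_\mu^2+\mathbb E_\mu\nabla^2W[V]$. Combining the two identities gives
$$\operatorname{Var}f=2\,\mathbb E_\mu V^T\nabla f-|V|_\mu^2-\mathbb E_\mu\nabla^2W[V]. \tag{8}$$

**Step 1: an entropy estimate.** The relative entropy of $\mu$ with respect to $\gamma$ is $\mathrm{Ent}=\log(1/p)-\mathbb E_\mu W$. As in [20], the change of variables formula and Gaussian integration by parts give
$$\mathrm{Ent}=\mathbb E\Big[\tfrac12\|Q-z\|^2+\operatorname{tr}(\nabla Q-I)-\log\det\nabla Q\Big]\ge\tfrac12\,\mathbb E\big[\|Q-z\|^2+\|I-\nabla Q\|^2\big].$$
The inequality holds because the eigenvalues $\lambda$ of $\nabla Q$ lie in $(0,1]$, where $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$.

For a smooth compactly supported field $V$, integration by parts under $\mu$ and then under $\gamma$ yields
$$\mathbb E_\mu\nabla W^TV=\mathbb E_\mu[\operatorname{div}V-z^TV]=\mathbb E\Big[\operatorname{tr}\big((\nabla V)(Q)\,(I-\nabla Q)\big)+(z-Q)^TV(Q)\Big].$$
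Hence $|\mathbb E_\mu\nabla W^TV|\le\sqrt{2\,\mathrm{Ent}}\;|V|_\mu$, and this extends to all $V\in\mathcal H$.

Now let $e:\mathbb R^d\to\mathbb R^{1+d}$ be affine, and write $e=(e-(0,V))+(0,V)$. Applying (6) to the first part gives
$$|\mathbb E_\mu DW^Te|\le\sqrt{C\,\mathbb E_\mu W}\,\sqrt{\mathbb E_\mu D^2W[e-(0,V)]}+\sqrt{2\,\mathrm{Ent}}\;|V|_\mu.$$
We have $C\,\mathbb E_\mu W+2\,\mathrm{Ent}\le C\log(1/p)\le0.12$. Therefore
$$(\mathbb E_\mu DW^Te)^2\le0.12\,\big(|V|_\mu^2+\mathbb E_\mu D^2W[e-(0,V)]\big). \tag{9}$$

**Step 2: the covariance matrix.** Put $m=\mathbb E_\mu z$ and $\Gamma=I-\operatorname{Cov}(z)$. For a unit vector $a$, the bound $e^{-W}\le1$ gives
$$p\operatorname{Var}(a^Tz)\ge4p-\mathbb E\big(4-(z_1-a^Tm)^2\big)_+\ge4p-\mathbb E(4-z_1^2)_+\ge4p-3.08.$$
The middle inequality holds because centered intervals have the largest normal measure among intervals of a given length. Since $p>0.948$, we obtain $\Gamma\preceq I/4$.

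**Step 3: directional derivatives of $W$.** For $a,a'\in\mathbb R^d$, integration by parts gives
$$\mathbb E_\mu\partial_aW=-a^Tm,\qquad\mathbb E_\mu[\partial_aW\,a'^Tz]=a^T(\Gamma-mm^T)a', \tag{10}$$
and
$$\operatorname{Var}(\partial_aW)=\mathbb E_\mu\nabla^2W[a]-\Gamma[a].$$
Let $U$ be the field of $\partial_aW$. Comparing the last identity with (8), we find
$$\Gamma[a]=|U|_\mu^2+\mathbb E_\mu\nabla^2W[a-U]. \tag{11}$$
Thus $\Gamma\succeq0$, and (9) with $e=(0,a)$ gives
$$(a^Tm)^2\le0.12\,\Gamma[a]. \tag{12}$$
In the situation of part (i), (10) and (12) yield $G'(0)=-p\sum_jB_{jj}(\Gamma_{jj}-m_j^2)\le0$. This proves (i).

By (7) and (10), $\mathbb E_\mu U=\Gamma a$. Applying (F2) to the components of $U$, and then (11) and Step 2, we get
$$2\,\mathbb E_\mu\|U\|^2\le|U|_\mu^2+\|\Gamma a\|^2\le\tfrac54\Gamma[a].$$
For $\varphi\in\mathcal H$, we have $\mathbb E_\mu[\varphi\,\partial_aW]=\mathbb E_\mu U^T\nabla\varphi-a^Tm\,\mathbb E_\mu\varphi$. Consequently,
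$$\big(\mathbb E_\mu[\varphi\,\partial_aW]\big)^2\le\big(\tfrac58+0.12\big)\Gamma[a]\,|\varphi|_\mu^2=0.745\,\Gamma[a]\,|\varphi|_\mu^2. \tag{13}$$

**Step 4: the second derivative.** Let $e=(1,Bz)$ and $f=DW^Te$, and let $V$ be the field of $f$. Differentiating $G$ twice gives
$$-G''(0)/p=\mathbb E_\mu D^2W[e]+\mathbb E_\mu\nabla W^TB^2z-\operatorname{Var}f-(\mathbb E_\mu f)^2.$$
Also, $V^T\nabla f=(0,V)^TD^2W\,e+V^TB\nabla W$. Put
$$\mathcal E=|V|_\mu^2+\mathbb E_\mu D^2W[e-(0,V)],\qquad\mathcal B=\operatorname{tr}(B^2\Gamma).$$
Substituting (8), we obtain
$$-G''(0)/p=\mathcal E-(\mathbb E_\mu f)^2+\mathbb E_\mu\nabla W^TB^2z-2\,\mathbb E_\mu V^TB\nabla W.$$
We bound the last three terms.

- By (9), $(\mathbb E_\mu f)^2\le0.12\,\mathcal E$.
- By (10) and (12), $\mathbb E_\mu\nabla W^TB^2z\ge0.88\,\mathcal B$.
- By (13), applied to the columns of $B$ and the components of $V$, $|\mathbb E_\mu V^TB\nabla W|\le\sqrt{0.745\,\mathcal B\mathcal E}$.

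Hence
$$-G''(0)/p\ge\big(0.88-\sqrt{0.745}\big)(\mathcal E+\mathcal B)\ge(\mathcal E+\mathcal B)/60. \tag{14}$$

Finally, $(\eta^Te)^2\le2D^2W[e-(0,V)]+2\|V\|^2$, so $\mathbb E_\mu(\eta^Te)^2\le2\mathcal E$. In the same way, (11) gives $\mathbb E_\mu(\eta_1^Ta)^2\le2\Gamma[a]$, so $\mathbb E_\mu\|B\eta_1\|^2\le2\mathcal B$. Together with (14), this proves (ii). $\square$

## Appendix B Proof of Lemma 5

**Normal distribution:** Here $T=1$, so $w$ equals $0$ on $(-\infty,1]$ and $+\infty$ elsewhere. Take $p_*=1$ and $C=9/4$.

In the other cases, $w$ is non-decreasing, continuous at $0$, and zero on $(-\infty,0]$. It suffices to check $w'^2\le Cww''$ on $(0,r_*)$.

**$t$ distribution:** Take $r_*=\infty$. Rescaling $T$ has no effect, so let $T=\chi_\nu^q$. We first treat $q=1$. Put
$$a=\nu-1,\qquad a_1=\min\{1,a\},\qquad C=\max\{9/4,\,1+1/a\}.$$
Let $\lambda=w'$ be the hazard rate of $\chi_\nu$, and let $\kappa=\lambda'/\lambda$. A substitution in the tail integral gives
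$$1/\lambda(r)=r^{-a}\int_0^\infty(r^2+2s)^{(a-1)/2}e^{-s}\,ds.$$
Thus $\lambda(r)/r^{a_1}$ is non-decreasing, that is,
$$r\kappa\ge a_1\ge1/(C-1). \tag{15}$$

With $u=r-a/r$, we have $\kappa=\lambda-u$, and therefore $\kappa'=\kappa^2+u\kappa-u'$. We claim that
$$P=\kappa'+(C-1)\kappa^2=C\kappa^2+u\kappa-u'$$
is positive. At a zero of $P$, put $k=r\kappa$ and $v=r^2+a>a$. Direct computation gives
$$2a=Ck+v(1-1/k),\qquad r^3P'=2a-C(C-1)k^3-(C-2)vk.$$

If $k\ge1$, then $1-1/k\le k/4\le(C-2)k$ and $Ck<C(C-1)k^3$. Hence $P'<0$.

If $k<1$, the first identity gives $Ck^2>a(1+k)$. By (15),
$$C(C-1)k^3+(C-2)vk>a\big((C-1)k(1+k)+(C-2)k\big)\ge2a.$$
Again $P'<0$.

So if $P\le0$ at some point, then $P<0$ beyond that point. There $(1/\kappa)'>C-1>1$, which gives $\lambda=O(r^\delta)$ for some $\delta<1$. This contradicts $\lambda>u$, and proves the claim.

The function $Cw-\lambda/\kappa$ tends to $0$ as $r\to0$, and its derivative is $\lambda P/\kappa^2>0$. Since $\lambda/\kappa=w'^2/w''$, we obtain $w'^2\le Cww''$.

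For general $q$, the relevant function is $w(r^{1/q})$. The required inequality, with a constant $C'$, becomes
$$w'^2\le C'w\,\big(w''-(q-1)w'/r\big).$$
By (15), it holds with $C'=C/\big(1-(q-1)/a_1\big)$ whenever $q<1+a_1$. The values $1-9/(80C')$ are those in Table 1.

**Laplace distribution:** After rescaling, the distribution function of $T$ is $\Pi(r)=e^{-x}$, with $x=r^{-2/q}$. Put $c=1+q/2\le3$. Then $\Pi\Pi''/\Pi'^2=1-c/x$.

Choose $r_*$ so that $p_*=e^{-c}$, and write $v=x-c>0$ for $r<r_*$. Since $w=-\log(1-e^{-v})\ge e^{-v}$,
$$\frac{ww''}{w'^2}\ge e^{-v}\Big(1+\frac{v}{v+c}(e^v-1)\Big)=\frac{v+ce^{-v}}{v+c}.$$
The right side is at least $4/9$, because
$$5v/c+9e^{-v}\ge\tfrac53v+9e^{-v}\ge\tfrac53\big(1+\log\tfrac{27}5\big)>4.$$
Thus $C=9/4$ is admissible. $\square$

## Appendix C Proof of Lemma 6

Let $\Pi$ be the distribution function of $T$, and let $r_0$ be the lower endpoint of its support. If there is an atom at $r_0$, apply Lemma 4 with $r_*=r_0$.

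Otherwise, with $r_3=s_0^{-q}$, the function $\Pi$ is convex on $(-\infty,r_3)$ and not affine on $(r_0,r_3)$. Let $\pi$ be its right derivative. Choose $r_0<r_1<r_2<r_3$ with $\delta=\pi(r_2)-\pi(r_1)>0$.

**Step 1: splitting the law of $T$.** Let $J$ be the middle third of $[r_2,r_3]$. Let $\chi$ be a smooth non-increasing function, equal to $1$ to the left of $J$ and to $0$ to the right of $J$. Put $M=\pi(r_1)\|\chi'\|_\infty$, and fix
$$0<\theta\le\min\{(r_3-r_2)/3,\ \delta/(960M)\}.$$
Define
$$\varrho(r)=\pi(\min\{r,r_1\})\,\chi(r),\qquad\psi(s)=(1-s_+^2)_+,$$
$$\mathcal P(h)=\int_{-\infty}^h\varrho(r)\,dr,\qquad\mathcal R(h)=\delta\int_{r_2}^{r_3-\theta}\Big(1-\psi\Big(\frac{h-r}\theta\Big)\Big)dr.$$
We have $0\le\mathcal R'\le\delta$, and $\mathcal R'$ vanishes outside $(r_2,r_3)$. Hence $\varrho+\mathcal R'$ equals $\pi$ below $r_1$, is at most $\pi$ below $r_3$, and vanishes above $r_3$. There is therefore a nonnegative measure $\omega$ on $[r_1,\infty)$ such that
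$$1-F=\mathbb E(\mathcal P+\mathcal R)(H)+\int\mathbb P\{H>r\}\,d\omega(r),\qquad H=H(y,e^\tau\circ z). \tag{16}$$

Choose $\varepsilon\in(0,0.01]$ so small that
$$q\,r_1^{1/q}/\Phi^{-1}(1-\varepsilon)\le\theta/(2+2r_3),$$
and let $\mathcal G=\{(y,\tau)\mid\mathbb P\{H\le r_1\}\ge1-\varepsilon\}$. By Lemma 3, $\mathcal G$ is convex and stable under lowering $\tau$, and the integral in (16) is convex on $\mathcal G$. We show that the first term of (16) is convex on $\mathcal G$ as well.

**Step 2: smoothing.** On $\mathcal G$, the individual rows give
$$\|e^\tau\circ L_k\|/\beta_k(y)\le r_1^{1/q}/\Phi^{-1}(1-\varepsilon).$$
Consequently, $\|e^\tau\circ\nabla H\|\le\theta(1+H)/(2+2r_3)$ for almost every $\zeta$.

Take a segment $(y_t,\tau_t)$ in $\mathcal G$, and put $B=\operatorname{diag}(\tau_1-\tau_0)$. Restrict $t$ to a compact subinterval of $(0,1)$. Convolve $H(y_t,\zeta)$ in $(t,\zeta)$ with a smooth probability density of small support. The result $\tilde H$ is regular and convex. Put $h=\tilde H(t,e^{\tau_t}\circ z)$. If the support is small enough, then for all these $t$,
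$$\|\nabla_zh\|\le\theta\ \text{ on }\{h\le r_3\},\qquad\mathbb P\{h\le r_2\}\ge0.98. \tag{17}$$
We also smooth the factor $\pi(\min\{r,r_1\})$ in $\varrho$, keeping it non-decreasing and equal to $\pi(r_1)$ on $J$. Then $\varrho'\ge-M\mathbf 1_J$.

It suffices to prove that $\mathbb E(\mathcal P+\mathcal R)(h)$ is convex in $t$. Both smoothings can then be removed by dominated convergence, and the endpoints are recovered by continuity. Put
$$\mathcal J=(\partial_th)^2+\|B\nabla_zh\|^2.$$

**Step 3: the loss from $\mathcal P$.** Convexity of $\tilde H$ gives $\partial_t^2h\ge z^TB^2\nabla_zh$. Gaussian integration by parts then yields
$$\frac{d^2}{dt^2}\mathbb E\,\mathcal P(h)\ge\mathbb E\big[\varrho'(h)\mathcal J+\varrho(h)\operatorname{tr}(B^2\nabla_z^2h)\big]\ge-M\,\mathbb E[\mathcal J;\,h\in J]. \tag{18}$$

**Step 4: the gain from $\mathcal R$.** Let
$$\sigma_N(s)=N^{-1}\log(1+e^{Ns}),\qquad w_N=\sum_{j=1}^N\sigma_N^{2j}/j.$$
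Then $\sqrt{w_N}$ is convex and non-decreasing, and $e^{-w_N}\to\psi$ pointwise. For large $N$, both $w_N''$ and $e^{-w_N}$ are at least $1/2$ on $[0,1/2]$.

Fix $r\in[r_2,r_3-\theta]$, and let $W=w_N((\tilde H-r)/\theta)$. This function satisfies (6) with $C=9/4$. By (17), $\mathbb E\,e^{-w_N((h-r)/\theta)}\ge0.95$ for large $N$, uniformly in $r$ and $t$.

At any given $t$, rescale $\zeta$ so that $\tau_t=0$, and apply Lemma 2(ii) with
$$\eta=\frac{D\tilde H}{\sqrt2\,\theta}\,\mathbf 1\{r\le h\le r+\theta/2\}.$$
This choice is admissible by (17) and the bound on $w_N''$. We obtain
$$-\frac{d^2}{dt^2}\mathbb E\,e^{-w_N((h-r)/\theta)}\ge\frac1{480\,\theta^2}\,\mathbb E[\mathcal J;\,r\le h\le r+\theta/2].$$
Let $\mathcal R_N$ be $\mathcal R$ with $e^{-w_N}$ in place of $\psi$. For $h\in J$, the interval $[h-\theta/2,h]$ lies in $[r_2,r_3-\theta]$. Integrating in $r$ therefore gives
$$\frac{d^2}{dt^2}\mathbb E\,\mathcal R_N(h)\ge\frac\delta{960\,\theta}\,\mathbb E[\mathcal J;\,h\in J]\ge M\,\mathbb E[\mathcal J;\,h\in J].$$
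Adding (18) shows that $\mathbb E(\mathcal P+\mathcal R_N)(h)$ is convex in $t$. Now let $N\to\infty$.

**Step 5: the level.** We have shown that $F$ is concave on $\mathcal G$. A bounded concave function on a half-line cannot decrease along it, so lowering $\tau$ within $\mathcal G$ does not decrease $F$. Finally,
$$1-F\ge\Pi(r_1)\,\mathbb P\{H>r_1\}.$$
Hence $\{F\ge\bar\alpha\}\subset\mathcal G$ for $\bar\alpha=1-\varepsilon\,\Pi(r_1)<1$. This number depends only on $q$ and the law of $S$. $\square$
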